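\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\net}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Two gradients per observation: optimal online computation of convex M-estimators and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a sample can be read only once, an M-estimator such as the geometric median must be replaced by a recursive approximation. We determine how well the empirical risk can then be minimized, for convex Lipschitz losses with no smoothness or curvature assumption. A method that evaluates one gradient per observation has worst-case error at least of order $n^{-1/2}$, whatever its memory. We introduce an algorithm that evaluates two gradients per observation, stores $O(p\ln n)$ vectors of $\R^p$, and has expected error $n^{-3/4}$ on independent data and error $n^{-2/3}$ on any data set read in random order, up to a factor $(p\ln n)^3$. In every dimension $p\ge3$, both exponents are optimal among all algorithms with $n^{o(1)}$ bits of memory. The algorithm adapts to curvature when there is some, and yields online confidence intervals without a Hessian estimate.
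\end{abstract}

\section{Introduction}

Many estimators used on large data sets minimize an average of convex losses. The geometric median is the basic robust example; regression quantiles, logistic regression and support vector machines are others. If the data cannot be stored, the minimizer, which we call the batch estimator, has to be approximated recursively. This paper determines how much is lost by doing so.

For a fixed problem with a positive definite Hessian, nothing is lost to first order: averaged stochastic gradient algorithms are asymptotically efficient \cite{PJ,CCZ}. There are finite-sample results for smooth and strongly convex problems \cite{FGKS,ROOT,CDF}, and results for constrained problems \cite{DR} and for quantile regression with a regular density \cite{CLZ}. These comparisons with the batch estimator deteriorate as the Hessian degenerates. This motivates stochastic Newton methods \cite{BG}. For the geometric median, Godichon-Baggioni and Lu \cite{GL} estimate the Hessian from the difference of two gradients taken at the same observation. Their simulations show a large gain on ill-conditioned data, although their limit law is that of the averaged gradient algorithm.

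Without curvature, the statistical error can be of order $n^{-1/2}$ \cite{NY}. The error with which one pass of stochastic gradient descent is known to minimize the empirical risk has the same order; see \cite{Sh} for data in random order. It is therefore not negligible. To our knowledge, no better exponent has been obtained for general convex losses with small memory. For data in adversarial order, the memory must be polynomial in the inverse accuracy, already for support vector machines \cite{ABLMW}. The closest positive result concerns the univariate median in random order: McGregor and Valiant \cite{MV} find an element with rank error $n^{1/3+o(1)}$, which matches a lower bound of Guha and McGregor \cite{GM}.

We show that the second gradient used in \cite{GL} is what permits a better exponent, even when there is no Hessian to estimate. In any fixed dimension $p\ge3$, and up to powers of $\ln n$, the best worst-case errors on the empirical risk are as follows.
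\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
Access to each observation & Memory & Independent data & Random order\\ \hline
one gradient & unlimited & $n^{-1/2}$ & $n^{-1/2}$\\
two gradients & polylogarithmic & $n^{-3/4}$ & $n^{-2/3}$\\
the whole loss function & polylogarithmic & $n^{-3/4}$ & $n^{-2/3}$\\ \hline
\end{tabular}
\end{center}
Moreover, the population risks of our estimator and of the batch estimator differ by $o(n^{-1/2})$, uniformly over all losses and all distributions.

Several ingredients are borrowed. Transporting a gradient estimate by gradient differences is the principle of variance reduction \cite{JZ,FGKS,ROOT}. We use the center of gravity method \cite{NY} with the accuracy certificates of \cite{NOR}. Bernstein's inequality is applied to nonnegative Bregman remainders as in \cite{CLY}. Correcting the answer as the end of the stream approaches is in the spirit of \cite{MV}. The gain from $2/3$ to $3/4$ comes from a variance bound for near-minimizers, Lemma \ref{lem:iso}, which is related to the stability results of \cite{CR} and to the monotonicity of expected optimal values in \cite{MMW}.

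Section \ref{sec:frame} sets the framework and explains the main idea. Section \ref{sec:algo} defines the algorithm and states the upper and lower bounds. Section \ref{sec:ci} treats regular problems, including the geometric median, and confidence intervals. All proofs are in Section \ref{sec:proofs}.

\section{Framework}\label{sec:frame}
\subsection{General framework}
Let $K\subset\R^p$ be compact and convex with nonempty interior, and let $g(x,h)$ be a measurable loss. We suppose throughout that the following assumptions hold.
\begin{itemize}
\item \textbf{Assumption 1.} For every $x$, the function $g(x,\cdot)$ is convex on $K$, and $\nabla g(x,h)$ is a fixed measurable choice of subgradient.
\item \textbf{Assumption 2.} For some norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, we have $\|\nabla g(x,h)\|_*\le1$ for all $x$ and all $h\in K$.
\end{itemize}
Let $R$ be the diameter of $K$ in this norm. The algorithm will not use the norm. The geometric median corresponds to $g(x,h)=\|x-h\|-\|x\|$ with the Euclidean norm, and there is then no condition on the data.

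Given observations $X_1,\dots,X_n$, set
\[
G_t(h)=\frac1t\sum_{i=1}^t g(X_i,h),\qquad \Delta_n(h)=G_n(h)-\min_K G_n .
\]
The batch estimator $m_n^*$ is the minimizer of $G_n$, with ties broken lexicographically. We consider two models.
\begin{itemize}
\item \emph{Independent data}: the $X_i$ are independent copies of $X$. Then $m$ denotes a minimizer over $K$ of $G(h)=\E[g(X,h)]$. Only differences $g(x,h)-g(x,h')$ matter, so no integrability condition is needed.
\item \emph{Random order}: the $X_i$ are a uniformly random permutation of an arbitrary data set.
\end{itemize}
For a set of indices $I$ we write $P_If=|I|^{-1}\sum_{i\in I}f(X_i)$. We put $P=P_{\{1,\dots,n\}}$ and $\nabla G_n(h)=P\nabla g(\cdot,h)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{How to use gradient differences without a Hessian}
The Newton algorithm of \cite{GL} treats $\nabla g(x,b)-\nabla g(x,a)$, for $b$ close to $a$, as a Hessian applied to $b-a$. We use a property of this difference that follows from convexity alone. Let
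\[
\psi_a(x,h)=g(x,h)-g(x,a)-\ip{\nabla g(x,a)}{h-a}\ge0,\qquad D(h,a)=P\psi_a(\cdot,h).
\]
Then
\[
\ip{\nabla g(x,b)-\nabla g(x,a)}{h-h'}=\psi_a(x,h)-\psi_a(x,h')-\psi_b(x,h)+\psi_b(x,h').
\]
The mean square of the left side is therefore at most
\[
2\|h-h'\|\,\big(D(h,a)+D(h',a)+D(h,b)+D(h',b)\big).
\]
If the tangent planes of $G_n$ at $a$ and $b$ are accurate within $n^{-1/2}$ at $h$ and $h'$, an average of about $n$ gradient differences has error about $n^{-3/4}$ along $h-h'$. The error may be much larger in other directions. We thus need an affine-invariant method, which also finds points with accurate tangent planes. A cutting-plane method and its certificate provide both.

\section{An algorithm with two gradients per observation}\label{sec:algo}
\subsection{Definition of the algorithm}
Fix a precision $0<\rho\le1/n$, with $n\ge8$. Put $L=p\ln(1/\rho)$, and let $T$ be the power of two in $[3L,6L)$. Let $N$ be a power of two with $T\le N\le n/8$.

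\paragraph{Rounding.} Let $\net\subset K$ be a maximal set for which the bodies $a+\rho K$, $a\in\net$, are disjoint. They lie in $(1+\rho)K$, so $|\net|\le(1+1/\rho)^p$. By maximality, each $h\in K$ has a rounding $[h]\in\net$ with $h-[h]\in\rho(K-K)$. In particular $\|h-[h]\|\le\rho R$.

\paragraph{Blocks.} Define $\ell$ by $2^{\ell+1}\le n<2^{\ell+2}$, and put $t^{(j)}=2^j(\lfloor n/2^j\rfloor-1)$. Then $t^{(\ell)}\in\{2^\ell,2^{\ell+1}\}$ and $t^{(j)}-t^{(j+1)}\in\{2^j,2^{j+1}\}$. Let $t_0=0$, and let $t_1<\dots<t_J$ be the times
\[
T,\ 2T,\ 4T,\ \dots,\ t^{(\ell)},\ t^{(\ell-1)},\ \dots,\ t^{(\log_2N)} .
\]
Block $k$ is $I_k=(t_{k-1},t_k]$, and its length $n_k$ is a multiple of $T$. The lengths first grow and then shrink geometrically. We split $I_k$ into $T$ consecutive batches $I_{k,1},\dots,I_{k,T}$ of equal length. The last $n-t_J<2N$ observations are not used.

\paragraph{Recursion.} The algorithm carries an anchor $a_k\in\net$ and an estimate $v_k$ of the empirical gradient at $a_k$. Start with any $a_0\in\net$ and $v_0=0$. In block $k$, proceed as follows, making all choices measurably.
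\begin{enumerate}
\item Set $K_1=K$. For $j=1,\dots,T$, let $c_j$ be the centroid of $K_j$, put $a_{k,j}=[c_j]$, and compute
\begin{align}
v_{k,j}&=v_{k-1}+P_{I_{k,j}}\big(\nabla g(\cdot,a_{k,j})-\nabla g(\cdot,a_{k-1})\big),\label{eq:vkj}\\
K_{j+1}&=\{h\in K_j:\ip{v_{k,j}}{h-c_j}\le0\}.\nonumber
\end{align}
\item Choose a probability vector $(\lambda_{k,j})_{j\le T}$ minimizing
\[
\max_{h\in K}\ \sum_j\lambda_{k,j}\ip{v_{k,j}}{a_{k,j}-h},
\]
with at most $p+1$ nonzero entries (see Lemma \ref{lem:cert}). Let $j_k$ be the index of a largest entry.
\item Set $a_k=a_{k,j_k}$ and
\begin{equation}\label{eq:vk}
v_k=v_{k,j_k}+\frac{n_k}{t_k}\big(P_{I_k}\nabla g(\cdot,a_{k-1})-v_{k-1}\big).
\end{equation}
\end{enumerate}
The output is $\hat m_n=\sum_j\lambda_{J,j}\,a_{J,j}$.

Each observation costs two gradients and $O(p)$ additions, and $O(T)$ vectors are stored. The remaining work consists of $JT=O(L\ln n)$ centroids and roundings, and $J$ convex programs in $T$ variables. Exact centroids are expensive, but the proof only uses that each cut removes a fixed fraction of the volume. Approximate centroids \cite{BV} can be used with a larger constant in $T$.

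\subsection{Convergence results}
Our main result holds uniformly over losses and data.

\begin{theorem}\label{thm:main}
Suppose Assumptions 1 and 2 hold.
\begin{enumerate}
\item[(i)] For independent data and $n^{3/4}/2<N\le n^{3/4}$,
\[
\E\,\Delta_n(\hat m_n)\le\frac{CRL^3}{n^{3/4}}
\qquad\text{and}\qquad
\E\,\big|G(\hat m_n)-G(m_n^*)\big|\le\frac{CRL^3}{n^{5/8}} .
\]
\item[(ii)] For any data set in random order and $n^{2/3}/2<N\le n^{2/3}$, with probability at least $1-\rho$,
\[
\Delta_n(\hat m_n)\le\frac{CRL^3}{n^{2/3}} .
\]
\end{enumerate}
\end{theorem}
If these values of $N$ violate $T\le N\le n/8$, the bounds exceed $R$ and any output satisfies them.

The same algorithm does better when $G$ grows around $m$. We measure the growth by
\[
\Omega(\epsilon)=\sup_{h\in K}\big\{\epsilon\|h-m\|-(G(h)-G(m))\big\}\le R\epsilon ,
\]
which is a function-value analogue of the local modulus of \cite{ZCDL}.

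\begin{theorem}\label{thm:local}
In the setting of Theorem \ref{thm:main}(i), let $\epsilon_n=C_0L/\sqrt n$, where $C_0$ is a large enough absolute constant. For every $M$ with $1\le M\le n^{1/4}/L^2$,
\[
\E\,\Delta_n(\hat m_n)\le\frac CM\,\Omega(\epsilon_n)+\frac{CL^2}{n^{1/4}}\max_{1\le u\le M}\frac{\Omega(u\epsilon_n)}{u^2}+CL\rho R .
\]
\end{theorem}
The number $M$ appears only in the analysis. The size of $K$ is harmless here, since dividing $\rho$ by $R$ changes $L$ only by $p\ln R$.

\begin{remark}\label{rem:bits}
For the Euclidean norm and $\rho=1/n$, the algorithm needs only $O(p^2\ln^3n)$ bits between observations. Round the coordinates of each gradient to multiples of $\rho/p$, and store the $2JT$ sums over batches, of which everything else is a function. The theorems are unaffected; see Remark \ref{rem:round}.
\end{remark}

\begin{remark}
For fixed $\rho$, the state at time $t^{(j)}$ depends on $n$ only through $\lfloor n/2^j\rfloor$. If all sample sizes $n\le1/\rho$ are treated together, at most two blocks of each level $j$ are in progress at any time. So $n$ need not be known in advance, at the price of a factor $O(\ln n)$ in cost.
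\end{remark}

\subsection{Comparison with other methods}
The first lower bound shows that the second gradient is necessary, already for the univariate median. It covers projected stochastic gradient algorithms with any steps, any averaging, and any preconditioner built from past gradients.

\begin{theorem}\label{thm:one}
Let $K=[-1,1]$ and $g(x,h)=|x-h|-|x|$. Consider a possibly randomized procedure that, for $i=1,\dots,n$, chooses $h_i\in K$ from the previous answers and is told only $\nabla g(X_i,h_i)$. Let $\hat m\in K$ be its output. If $n\ge C$, there is a law of $X$ for which
\[
\PP\big(\Delta_n(\hat m)\ge c\,n^{-1/2}\big)\ge c .
\]
\end{theorem}

The second shows that access to Hessians, or to anything else, does not improve the exponents further. An \emph{algorithm with $s$ bits} sees each observation in full and may perform any computation, using the time index and a free random seed. It carries only $s$ bits from one observation to the next.

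\begin{theorem}\label{thm:mem}
Let $K=\{(w,z)\in\R^2\times\R:\|w\|_2\le1,\ |z|\le1\}$ and $1\le s\le cn^{1/3}$. There are a loss satisfying Assumptions 1 and 2 for the Euclidean norm, and a law of $X$, such that the output $\hat m$ of every algorithm with $s$ bits satisfies:
\begin{enumerate}
\item[(i)] $\PP\big(\Delta_n(\hat m)\ge cs^{-3}n^{-3/4}\big)\ge c$ for independent data with this law;
\item[(ii)] $\PP\big(\Delta_n(\hat m)\ge cs^{-3}n^{-2/3}\big)\ge c$ for some data set in random order.
\end{enumerate}
\end{theorem}

Adding unused coordinates extends these bounds to higher dimensions. With Theorem \ref{thm:main} and Remark \ref{rem:bits}, they identify the optimal exponents for $p\ge3$, and show that independent data are strictly easier than data in random order.

We do not claim that the factor $L^3$ is optimal, and the bounds are informative only when $n$ is a large power of $p$. For gradient methods some dependence on $p$ is unavoidable: in very high dimension, $O(n)$ gradients cannot minimize every average of $n$ Lipschitz convex functions to accuracy $o(n^{-1/2})$ \cite{WS}.

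\section{Confidence intervals and tests}\label{sec:ci}
\subsection{Regular problems and the geometric median}
Suppose that $G(h)-G(m)\ge\frac\alpha2\|h-m\|^2$ whenever $\|h-m\|\le r_0$. By convexity, $\Omega(\epsilon)\le\epsilon^2/(2\alpha)$ for $\epsilon\le\alpha r_0/2$. Theorem \ref{thm:local} then gives
\begin{equation}\label{eq:quad}
\E\,\Delta_n(\hat m_n)\le\frac{CL^2}{M}\cdot\frac1{\alpha n}+CL\rho R,
\qquad 1\le M\le\min\Big\{\frac{n^{1/4}}{L^2},\ \frac{\alpha r_0\sqrt n}{2C_0L}\Big\}.
\end{equation}
Here $1/(\alpha n)$ is the scale of the statistical error. The factor in front of it depends on the curvature only through $\alpha r_0\sqrt n$, which is the ratio of $r_0$ to the scale $1/(\alpha\sqrt n)$ of the batch estimator's own fluctuations.

For a limit law we add the usual local condition.
\begin{itemize}
\item \textbf{Assumption 3.} The point $m$ is interior to $K$, the function $g(X,\cdot)$ is almost surely differentiable at $m$, and $G(m+u)=G(m)+\frac12u^THu+o(\|u\|^2)$ with $H$ positive definite.
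\end{itemize}
For a geometric median interior to $K$, this holds as soon as $X$ is not carried by a line and $\E\|X-m\|^{-1}<\infty$. Indeed, dominated convergence applies because
\[
0\le\|x-u\|-\|x\|+\frac{\ip xu}{\|x\|}\le\frac{\|u\|^2}{2\|x\|},
\]
and gives $H=\E\big[\|X-m\|^{-1}(I_p-UU^T)\big]$ with $U=(X-m)/\|X-m\|$. By comparison, \cite{GL} assumes $\sup_h\E\|X-h\|^{-6}<\infty$.

\subsection{Intervals in a given direction}
We use the cheap bootstrap of \cite{Lam}. Fix $Q\ge1$, and draw independent weights $W_i^{(1)},\dots,W_i^{(Q)}$ uniformly in $\{0,2\}$. Let $\hat m_n^{(b)}$ be the output of the algorithm for the losses $W_i^{(b)}g(X_i,\cdot)$. All these runs share the same pass.

\begin{corollary}\label{cor:clt}
Suppose Assumptions 1 to 3 hold, the data are independent, $\rho=n^{-2}$, and $N$ is as in Theorem \ref{thm:main}(i). Let $\Sigma=\E[\nabla g(X,m)\nabla g(X,m)^T]$. Then $\E\,\Delta_n(\hat m_n)=O(n^{-5/4}\ln^4n)$ and
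\[
\sqrt n(\hat m_n-m)\xrightarrow{\ \mathcal L\ }\mathcal N(0,H^{-1}\Sigma H^{-1}).
\]
If $x_0^TH^{-1}\Sigma H^{-1}x_0>0$, then
\[
\frac{x_0^T(\hat m_n-m)}{\Big(Q^{-1}\sum_{b=1}^Q\big(x_0^T(\hat m_n^{(b)}-\hat m_n)\big)^2\Big)^{1/2}}
\]
converges in law to Student's distribution with $Q$ degrees of freedom.
\end{corollary}
This pivot gives confidence intervals and tests for $x_0^Tm$.

\section{Proofs}\label{sec:proofs}
We use the following published results.
\begin{itemize}
\item A half-space whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume \cite{Gr}.
\item The expectation of a continuous convex function of a sum sampled without replacement is at most its value for sampling with replacement \cite[Theorem 4]{Ho}. Hence Bernstein's inequality holds in random order: for fixed $I$ and $f$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bern}
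|(P_I-P)f|\le C\sqrt{x\operatorname{Var}_P(f)/|I|}+Cx\|f\|_\infty/|I| .
\end{equation}
\item For independent data, $n\ge2$ and $x\ge1$, with probability at least $1-4e^{-x}$ \cite[Theorem 4]{MP},
\begin{equation}\label{eq:empbern}
|Pf-\E f(X)|\le C\sqrt{x\operatorname{Var}_P(f)/n}+Cx\|f\|_\infty/n .
\end{equation}
\end{itemize}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:local}}
Given the unordered sample, independent data are in random order. We therefore fix the data set until Section \ref{sec:iid}. Write $\mu=m_n^*$, $\Delta=\Delta_n$, and
\[
r(h)=\|h-\mu\|,\qquad f_h=g(\cdot,h)-g(\cdot,\mu),\qquad \sigma(h)^2=\operatorname{Var}_P(f_h).
\]
Define two moduli of the data set:
\[
\omega_r(\epsilon)=\sup_{h\in K}\{\epsilon r(h)-\Delta(h)\},\qquad
\omega_\sigma(\epsilon)=\sup_{h\in K}\{\epsilon\sigma(h)-\Delta(h)\}.
\]
They are convex and nondecreasing, and $0\le\omega_\sigma(\epsilon)\le\omega_r(\epsilon)\le R\epsilon$.

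Let $k_0$ be the index with $t_{k_0}=t^{(\ell)}$. Put $\kappa_k=2^{k-J}$, so that $\sum_k\kappa_k\le2$, and put $b_k=N/\kappa_k$. We have $t_{k_0}\ge n/3$ and $b_{k_0}=2^\ell\in(n/4,n/2]$. The definition of the blocks then gives
\begin{align}
&t_k=2^{k-1}T,\quad n_k\ge t_k/2,\quad Nt_k/n^2\le\kappa_k\le12Nt_k/n^2 &&(1\le k\le k_0),\label{eq:s1}\\
&t_k\ge n/3,\quad b_k\le n-t_k<2b_k,\quad n_k\ge b_k\ \text{ if }k>k_0 &&(k_0\le k\le J),\label{eq:s2}\\
&\kappa_k\le3t_k/n,\quad \kappa_kn_k\ge Nt_k^2/(2n^2) &&(1\le k\le J).\label{eq:s3}
\end{align}
Also $J\le2\log_2n$, so $pJ\le3L$.

\subsubsection{The certificate}
\begin{lemma}\label{lem:cert}
The weights in Step 2 exist. With $\tau=2(2J+1)\rho R$, they satisfy
\begin{equation}\label{eq:cert}
\sum_j\lambda_{k,j}\ip{v_{k,j}}{a_{k,j}-h}\le\tau\qquad\text{for all }h\in K .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:vkj} and \eqref{eq:vk}, $v_k$ is a convex combination of $v_{k-1}$ and an average of gradients, plus a vector of dual norm at most $2$. So $v_k$ and $v_{k,j}$ have dual norm at most $2k+1$.

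If some $v_{k,j}$ vanishes, putting all the weight on it gives \eqref{eq:cert}. Otherwise
\[
\operatorname{vol}K_{T+1}\le(1-1/e)^T\operatorname{vol}K<\rho^p\operatorname{vol}K .
\]
For each $h\in K$, some point $h'$ of $(1-\rho)h+\rho K$ is therefore cut off: $\ip{v_{k,j}}{c_j-h'}<0$ for some $j$. Both $\|h'-h\|$ and $\|a_{k,j}-c_j\|$ are at most $\rho R$, so $\ip{v_{k,j}}{a_{k,j}-h}\le\tau$. By the minimax theorem, the optimal value in Step 2 is at most $\tau$.

Finally, take optimal weights, keep $\sum_j\lambda_jv_{k,j}$ and $\sum_j\lambda_j$ fixed, and minimize $\sum_j\lambda_j\ip{v_{k,j}}{a_{k,j}}$ over $\lambda\ge0$. This linear program has $p+1$ equality constraints, so it has a solution with at most $p+1$ nonzero entries. That solution is again optimal in Step 2.
\end{proof}

\begin{remark}\label{rem:round}
Suppose gradients are rounded with error at most $\rho$ in dual norm. The vectors $v_{k,j}$ then differ by at most $(2J+1)\rho$ from those given by the exact formulas at the same points $a_{k,j}$. The exact vectors satisfy \eqref{eq:cert} with $2\tau$, and the rest of the proof applies to them.
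\end{remark}

\subsubsection{Concentration and decomposition of the error}
For $a,h\in\net$, let
\[
y_{a,h}=f_h-\ip{\nabla g(\cdot,a)}{h-\mu}=\psi_a(\cdot,h)-\psi_a(\cdot,\mu),\qquad B_a(h)=D(h,a)+D(\mu,a).
\]
We have $|f_h|\le r(h)$ and $|y_{a,h}|\le2r(h)$. Since $\psi_a\ge0$, we also have $P|y_{a,h}|\le B_a(h)$. Hence $Py_{a,h}^2\le2r(h)B_a(h)$.

Apply \eqref{eq:bern} with $x=CL$ to these functions and to all intervals of indices. There are at most $2n^2|\net|^2$ pairs. On an event $\mathcal E$ of probability at least $1-\rho$, for all intervals $I$, all $a,h\in\net$ and all $\theta\in(0,1]$,
\begin{align}
|(P_I-P)y_{a,h}|&\le\theta B_a(h)+\frac{CL\,r(h)}{\theta|I|},\label{eq:g1}\\
|(P_I-P)y_{a,h}|+|(P_I-P)f_h|&\le Cr(h)\sqrt{L/|I|},\label{eq:g2}\\
|(P_I-P)f_h|&\le C\sigma(h)\sqrt{L/|I|}+CL\,r(h)/|I|.\label{eq:g3}
\end{align}
Inequality \eqref{eq:g2} is trivial when $|I|<L$. These bounds are uniform, so they apply to the points chosen by the algorithm. The argument on $\mathcal E$ is deterministic.

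For $h\in\net\cup\{\mu\}$, define the errors
\begin{align*}
e_k(h)&=\ip{v_k-\nabla G_n(a_k)}{h-\mu},\\
e_{k,j}(h)&=\ip{v_{k,j}-\nabla G_n(a_{k,j})}{h-\mu},\\
\nu_{k,j}(h)&=(P_{I_{k,j}}-P)(y_{a_{k-1},h}-y_{a_{k,j},h}).
\end{align*}
We often omit the argument $h$. Equation \eqref{eq:vkj} gives $e_{k,j}=e_{k-1}+\nu_{k,j}$, and \eqref{eq:vk} gives
\[
t_ke_k=t_{k-1}e_{k-1}+n_k(P_{I_k}-P)(f_h-y_{a_{k-1},h})+t_k\nu_{k,j_k}.
\]
Summing over the blocks, we obtain for $k\ge1$
\begin{equation}\label{eq:dec}
e_k=(P_{(0,t_k]}-P)f_h+\frac1{t_k}\sum_{i=1}^kw_i,
\qquad w_i=t_i\nu_{i,j_i}-n_i(P_{I_i}-P)y_{a_{i-1},h}.
\end{equation}

\subsubsection{Analysis of one block}
Say that block $k$ is \emph{$\delta$-accurate} if $\delta\ge\tau$ and
\[
|e_{k,j}(h)|\le\tfrac12\Delta(h)+\tfrac12B_{a_{k,j}}(h)+\delta\qquad\text{for all }j\le T\text{ and }h\in\net .
\]
Such a block produces both a near-minimizer and an anchor with an accurate tangent plane.

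\begin{lemma}\label{lem:block}
If block $k$ is $\delta$-accurate, then $\sum_j\lambda_{k,j}\Delta(a_{k,j})\le4\delta$, and
\[
B_{a_k}(h)\le(p+1)\big(3\Delta(h)+20\delta\big)\qquad\text{for all }h\in\net .
\]
\end{lemma}
\begin{proof}
Let $\Gamma=\sum_j\lambda_{k,j}\big(\Delta(a_{k,j})+D(\mu,a_{k,j})\big)$. Since $B_a(a)=D(\mu,a)$, accuracy gives
\[
\sum_j\lambda_{k,j}|e_{k,j}(a_{k,j})|\le\Gamma/2+\delta .
\]
Moreover,
\[
\ip{v_{k,j}}{a_{k,j}-h}=D(h,a_{k,j})+\Delta(a_{k,j})-\Delta(h)+e_{k,j}(a_{k,j})-e_{k,j}(h).
\]
So \eqref{eq:cert} implies
\begin{equation}\label{eq:blk}
\sum_j\lambda_{k,j}\big(D(h,a_{k,j})+\Delta(a_{k,j})\big)\le\Delta(h)+2\delta+\frac\Gamma2+\sum_j\lambda_{k,j}|e_{k,j}(h)| .
\end{equation}
Taking $h=\mu$ gives $\Gamma\le4\delta$, which proves the first claim. For $h\in\net$, let $\bar B=\sum_j\lambda_{k,j}B_{a_{k,j}}(h)$. By \eqref{eq:blk} and accuracy,
\[
\bar B\le\Gamma+\sum_j\lambda_{k,j}D(h,a_{k,j})\le\tfrac32\Delta(h)+9\delta+\tfrac12\bar B .
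\]
Thus $\bar B\le3\Delta(h)+18\delta$. The terms of $\bar B$ are nonnegative and $\lambda_{k,j_k}\ge1/(p+1)$, which gives the second claim.
\end{proof}

\subsubsection{Propagation through the blocks}
\begin{proposition}\label{prop}
Let $1\le M\le\sqrt{n/T}$, let $i_0$ be the largest $i\le k_0$ with $t_i\le n/M^2$, and put
\[
\eta=\frac{L}{M\sqrt n}+\frac{L^3}N .
\]
On $\mathcal E$,
\[
\Delta(\hat m_n)\le C\bigg[\tau+\omega_r(C\eta)+\sum_{k=k_0}^{J}\kappa_k\,\omega_\sigma\Big(\frac{C\sqrt{Lb_k}}n\Big)+\sum_{k=i_0}^{k_0}\kappa_k\,\omega_r\Big(\frac{CL}{\sqrt{t_k}}\Big)\bigg].
\]
\end{proposition}
\begin{proof}
Note that $i_0\ge1$, because $t_1=T$. We construct numbers $\delta_k$ such that block $k$ is $\delta_k$-accurate.

\emph{Growing blocks.} For $i\le k_0$, each batch has length at least $t_i/(12L)$. By \eqref{eq:g2},
\begin{equation}\label{eq:w1}
|\nu_{i,j}|\le CLr/\sqrt{t_i},\qquad |w_i|\le CL\sqrt{t_i}\,r .
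\end{equation}
Together with \eqref{eq:dec} and $|e_0|\le r$, this gives $|e_{k,j}|\le CLr/\sqrt{t_k}$ for $k\le k_0$. Since $\epsilon r\le\frac12\Delta+\frac12\omega_r(2\epsilon)$, we may take
\[
\delta_k=\tau+\omega_r(CL/\sqrt{t_k})\qquad(k\le k_0).
\]

\emph{Shrinking blocks.} Let $k_0\le k<J$, and suppose that $\delta_1,\dots,\delta_k$ have been constructed. Put $S_k=\sum_{i=i_0}^k\kappa_i\delta_i$ and $\gamma=1/640$. Using \eqref{eq:dec}, we split $e_{k+1,j}=e_k+\nu_{k+1,j}$ into four parts.

First, $t_k(P_{(0,t_k]}-P)=-(n-t_k)(P_{(t_k,n]}-P)$. By \eqref{eq:s2} and \eqref{eq:g3},
\[
|(P_{(0,t_k]}-P)f_h|\le C\sigma\sqrt{Lb_k}/n+CLr/n .
\]

Second, \eqref{eq:w1} gives $t_k^{-1}\sum_{i\le i_0}|w_i|\le CLr/(M\sqrt n)$.

Third, let $i_0<i\le k$. For any $\theta\in(0,1]$, inequality \eqref{eq:g1} gives
\[
|w_i|\le2t_i\theta\,(B_{a_{i-1}}+B_{a_i})+\frac{CL^2t_i\,r}{\theta n_i}.
\]
Choose $\theta=\gamma\kappa_in/(3(p+1)t_i)$, which is at most $1$ by \eqref{eq:s3}. Lemma \ref{lem:block}, \eqref{eq:s3} and $t_k\ge n/3$ yield
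\[
\frac{|w_i|}{t_k}\le2\gamma\kappa_i\big(6\Delta+20\delta_{i-1}+20\delta_i\big)+\frac{CpL^2r}N .
\]
As $\kappa_i=2\kappa_{i-1}$ and $pJ\le3L$, the sum over these $i$ is at most $24\gamma\Delta+120\gamma S_k+CL^3r/N$.

Fourth, apply \eqref{eq:g1} with $\theta=\gamma\kappa_{k+1}/(p+1)$. By Lemma \ref{lem:block} and $\kappa_{k+1}n_{k+1}\ge N$,
\[
|\nu_{k+1,j}|\le\tfrac12B_{a_{k+1,j}}+3\gamma\Delta+40\gamma S_k+CL^3r/N .
\]

Adding the four bounds gives
\[
|e_{k+1,j}|\le\tfrac12B_{a_{k+1,j}}+\tfrac16\Delta+\tfrac14S_k+C\eta r+C\sigma\sqrt{Lb_k}/n ,
\]
where $C$ does not depend on $k$. Now use $\epsilon r\le\frac16\Delta+\frac16\omega_r(6\epsilon)$ and the same inequality for $\sigma$. Block $k+1$ is $\delta_{k+1}$-accurate with
\[
\delta_{k+1}=\tau+\omega_r(C\eta)+\omega_\sigma(C\sqrt{Lb_k}/n)+\tfrac14S_k .
\]

\emph{Conclusion.} Multiply by $\kappa_{k+1}$ and sum over $k$. Since $S_k\le S_J$,
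\[
S_J\le S_{k_0}+2\tau+2\omega_r(C\eta)+2\sum_{k\ge k_0}\kappa_k\,\omega_\sigma(C\sqrt{Lb_k}/n)+\tfrac12S_J .
\]
By convexity and Lemma \ref{lem:block}, $\Delta(\hat m_n)\le4\delta_J\le4S_J$. The result follows.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}(ii).} Take $M=\sqrt{n/T}$ and bound both moduli by $R\epsilon$. The first sum in the proposition is at most $CR\sqrt{LN}/n$. By \eqref{eq:s1}, the second is at most $CRLN/n^{3/2}$. So on $\mathcal E$, for every admissible $N$,
\begin{equation}\label{eq:worst}
\Delta(\hat m_n)\le CR\Big(\frac{L^3}N+\frac{L\sqrt N}n\Big).
\end{equation}
It remains to take $N$ of order $n^{2/3}$. \qed

\subsubsection{The gain from independence}\label{sec:iid}
The data are now independent. Subtracting $g(x,m)$ from the loss, we assume $g(\cdot,m)=0$. Let $\mu_t=m_t^*$. The next lemma shows that near-minimizers of $G_n$ have, on average, nearly the same losses as $\mu$. This is false for arbitrary data sets.

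\begin{lemma}\label{lem:iso}
For every integer $1\le q\le n/2$, with $t=n-q$,
\[
2\,\E\,\omega_\sigma\Big(\frac{\sqrt q}{24n}\Big)\le\frac qn\,\E\big[G(\mu_t)-G_t(\mu_t)\big]+\E\,\omega_r\Big(\frac1n\Big).
\]
\end{lemma}
\begin{proof}
Let $\E'$ denote expectation given the unordered sample, and put $V=\E'[G_t(\mu)-G_t(\mu_t)]$. By symmetry, $\E'G_t(\mu)=G_n(\mu)\le\E'G_n(\mu_t)$. The last $q$ observations are independent of $\mu_t$, so
\begin{equation}\label{eq:V}
\E V\le\E\big[G_n(\mu_t)-G_t(\mu_t)\big]=\frac qn\,\E\big[G(\mu_t)-G_t(\mu_t)\big].
\end{equation}

For a lower bound on $V$, fix the unordered sample and a point $h\in K$. Let $Z=\sum_{i>t}(f_h(X_i)-Pf_h)$. Then $G_t(\mu)-G_t(h)=Z/t-\Delta(h)$. Also $G_t(\mu)-G_t(\mu_t)\ge0$. Hence
\[
V\ge\E'[Z_+]/n-\Delta(h).
\]
The variable $Z$ is a centered sum sampled without replacement. Its variance, and comparison with sampling with replacement, give
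\[
\E'Z^2=q\sigma^2\,\frac{n-q}{n-1}\ge\frac{q\sigma^2}2,\qquad \E'Z^4\le3q^2\sigma^4+4qr^2\sigma^2 .
\]
If $\sigma\sqrt q>2r$, then $\E'Z^4\le4q^2\sigma^4$, and H\"older's inequality gives
\[
\E'[Z_+]=\tfrac12\E'|Z|\ge\frac{(\E'Z^2)^{3/2}}{2(\E'Z^4)^{1/2}}\ge\frac{\sigma\sqrt q}{12}.
\]
In all cases, therefore, $\E'[Z_+]\ge(\sigma\sqrt q-2r)/12$. Since $r/n\le\Delta+\omega_r(1/n)$, we obtain
\[
V+\omega_r(1/n)\ge2\Big(\frac{\sqrt q}{24n}\,\sigma(h)-\Delta(h)\Big).
\]
Take the supremum over $h$, then expectations, and apply \eqref{eq:V}.
\end{proof}

\begin{lemma}\label{lem:pop}
Let $\epsilon_0=C\sqrt{L/n}$ with $C$ large enough. For $\epsilon\ge\epsilon_0$ and $n/2\le t\le n$,
\[
\E\,\omega_r(\epsilon)\le2\Omega(2\epsilon)+C(1+\epsilon)\rho R,\qquad
\E\big[G(\mu_t)-G_t(\mu_t)\big]\le\Omega(2\epsilon_0)+C\rho R .
\]
\end{lemma}
\begin{proof}
Apply Hoeffding's inequality on $\net$, then round. With probability at least $1-\rho$,
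\begin{equation}\label{eq:unif}
|G_t(h)-G(h)|\le\epsilon_0\|h-m\|+C\rho R\qquad(h\in K,\ n/2\le t\le n).
\end{equation}
On this event, $G_t(\mu_t)\le0$ implies $G(\mu_t)\le\epsilon\|\mu_t-m\|+C\rho R$. We also have $2\epsilon\|\mu_t-m\|\le\Omega(2\epsilon)+G(\mu_t)$. Hence
\begin{equation}\label{eq:dist}
\epsilon\|\mu_t-m\|\le\Omega(2\epsilon)+C\rho R .
\end{equation}
With $\epsilon=\epsilon_0$, \eqref{eq:unif} and \eqref{eq:dist} bound $G(\mu_t)-G_t(\mu_t)$ as required. Since $\Delta(h)\ge G_n(h)$, they also give
\[
\epsilon r(h)-\Delta(h)\le\epsilon\|\mu-m\|+2\epsilon\|h-m\|-G(h)+C\rho R\le2\Omega(2\epsilon)+C\rho R .
\]
Outside the event, the two variables in the statement are at most $\epsilon R$ and $2R$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:local}.} The range of $M$ implies $M^2\le n/T$, so we may take expectations in Proposition \ref{prop}. The term $\tau$ and the complement of $\mathcal E$ contribute at most $CL\rho R$.

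Since $L^2/n^{1/4}\le1/M$, we have $\eta\le3L/(M\sqrt n)$. The function $\omega_r$ is convex and vanishes at $0$, so Lemma \ref{lem:pop} gives
\[
\E\,\omega_r(1/n)\le\E\,\omega_r(C\eta)\le\frac1M\,\E\,\omega_r\Big(\frac{CL}{\sqrt n}\Big)\le\frac2M\,\Omega(\epsilon_n)+CL\rho R .
\]

For $k\ge k_0$, we claim that
\[
\E\,\omega_\sigma\Big(\frac{C\sqrt{Lb_k}}n\Big)\le\frac{C'Lb_k}n\big(\Omega(\epsilon_n)+\rho R\big)+\E\,\omega_r(1/n),
\]
with $C'$ absolute. Let $q=\lceil(24C)^2Lb_k\rceil$. If $q\le n/2$, the claim follows from Lemmas \ref{lem:iso} and \ref{lem:pop}. Otherwise $Lb_k/n\ge c$. In that case, bound the left side by $\E\,\omega_r(C\sqrt{L/n})$ and use Lemma \ref{lem:pop}. Since $\kappa_kb_k=N$ and $J\le3L$, the first sum in the proposition has expectation at most
\[
CL^2n^{-1/4}\big(\Omega(\epsilon_n)+\rho R\big)+2\,\E\,\omega_r(1/n).
\]

For $i_0\le k\le k_0$, we have $t_k\ge n/(3M^2)$. So $u_k=\max\{1,\sqrt{n/(3t_k)}\}$ lies in $[1,M]$. By \eqref{eq:s1} and Lemma \ref{lem:pop},
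\[
\kappa_k\,\E\,\omega_r\Big(\frac{CL}{\sqrt{t_k}}\Big)\le\frac{CN}n\cdot\frac{\Omega(u_k\epsilon_n)}{u_k^2}+C\kappa_kL\rho R .
\]
There are at most $3L$ such terms. Adding the contributions proves the theorem. \qed

\paragraph{Proof of Theorem \ref{thm:main}(i).} If $L^2\le n^{1/4}$, apply Theorem \ref{thm:local} with $M=n^{1/4}/L^2$ and $\Omega(\epsilon)\le R\epsilon$. Otherwise $n^{1/8}<L$, and \eqref{eq:worst} gives the first bound directly.

For the second bound, apply \eqref{eq:empbern} with $x=CL$ to all functions $g(\cdot,h)-g(\cdot,h')$ with $h,h'\in\net$, then round. With probability at least $1-\rho$,
\begin{equation}\label{eq:risk}
|G(\hat m_n)-G(\mu)|\le\Delta(\hat m_n)+C\sigma(\hat m_n)\sqrt{L/n}+CRL/n .
\end{equation}
Let $q=\lceil Ln^{3/4}\rceil$. If $q>n/2$, the claimed bound exceeds $R$. Otherwise, Lemmas \ref{lem:iso} and \ref{lem:pop} and the first bound give
\[
\frac{\sqrt q}{24n}\,\E\,\sigma(\hat m_n)\le\E\,\Delta(\hat m_n)+\E\,\omega_\sigma\Big(\frac{\sqrt q}{24n}\Big)\le\frac{CRL^3}{n^{3/4}} .
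\]
Thus $\E\,\sigma(\hat m_n)\le CRL^{5/2}n^{-1/8}$, and \eqref{eq:risk} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:one}}
Under $\PP_\beta$, let $X$ be uniform on $[-1,1]$ with probability $\beta$, and uniform on $\{-2,2\}$ otherwise. The answer $Y_i=\operatorname{sign}(h_i-X_i)$ has conditional mean $\beta h_i$ given the past. We compare $\PP_0$ with $\PP_\beta$ for $\beta=n^{-1/2}$.

Let $\bar Y$ and $\bar h$ be the averages of the $Y_i$ and the $h_i$. Let $\varsigma\in\{-1,1\}$ be the sign of $\sum_{i\le\lceil3n/4\rceil}h_i$, so that $\varsigma\bar h\ge-1/4$. Under $\PP_0$, the $Y_i$ are independent fair signs, and those with $i>\lceil3n/4\rceil$ are independent of the earlier history. By the central limit theorem for the two partial sums, the event
\[
A=\{\beta/8\le\varsigma\bar Y\le\beta/4\}
\]
has $\PP_0(A)\ge c_1$ for an absolute constant $c_1>0$.

Under $\PP_0$ we have $G_n(h)=\bar Yh$. Hence $\Delta_n(\hat m)\ge\beta/32$ on $A\cap\{\varsigma\hat m\ge-3/4\}$. If this event has probability at least $c_1/2$, we are done.

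Otherwise $A'=A\cap\{\varsigma\hat m<-3/4\}$ has $\PP_0(A')\ge c_1/2$. This event depends only on the answers and the random seed. Their likelihood ratio is $\Lambda=\prod_i(1+\beta h_iY_i)^{-1}$, and
\[
\E_\beta\Lambda^2\le(1-\beta^2)^{-n}\le4 .
\]
By the Cauchy--Schwarz inequality, $\PP_\beta(A')\ge c_1^2/16$.

Under $\PP_\beta$ and for fixed $h$, the variable $\nabla G_n(h)-\bar Y-\beta(h-\bar h)$ is an average of $n$ martingale differences of variance at most $4\beta$. With probability $1-O(n^{-1/2})$, its absolute value is at most $\beta/16$ at both points $h=\pm5/8$. On $A'$ we then have
\[
\varsigma\nabla G_n(-5\varsigma/8)\le\beta\Big(\frac14-\frac58+\frac14+\frac1{16}\Big)=-\frac\beta{16}.
\]
By convexity, $\Delta_n(\hat m)\ge G_n(\hat m)-G_n(-5\varsigma/8)\ge\beta/128$. \qed

\subsection{Proof of Theorem \ref{thm:mem}}
As in \cite{GM,ABLMW}, we embed an indexing problem. The early data determine $k$ signs, and the late data select the one that matters.

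Let $k=\lceil C_1s\rceil$, where the large constant $C_1$ is chosen at the end. Let $n'=\lfloor n/2\rfloor$ in case (i) and $n'=\lfloor n^{2/3}\rfloor$ in case (ii). The last $n'$ observations are called late and the others early. Put $\beta=\sqrt{n'}$ and $q=\beta/(400k)$. Taking $c$ small in the statement, we may assume that $q$ and $n$ exceed any given constant. We fix the random seed, and average over it at the end.

\paragraph{The loss.} Let $\mathcal U$ be the vertex set of a regular $k$-gon on the unit circle. An observation is $x=(\xi,U,\zeta)\in\{-1,1\}^2\times\mathcal U\times\{-1,0,1\}$, and
\[
3g(x,(w,z))=-\ip\xi w+|\zeta|\Big(\ip Uw-1+\frac{2+\zeta z}{k^2}\Big)_+ .
\]
Assumptions 1 and 2 hold. Let $S=\sum_i\xi_i$. For $u\in\mathcal U$, let $N_u=\sum_{i:U_i=u}|\zeta_i|$ and $Z_u=\sum_{i:U_i=u}\zeta_i$. With $u^\perp$ a unit vector orthogonal to $u$, define the disjoint rectangles
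\[
\mathcal C_u=\big\{y\in\R^2:\ \beta/2\le\ip yu\le\beta,\ \ |\ip y{u^\perp}|\le\beta/(4k)\big\}.
\]
We claim that if $S\in\mathcal C_u$ and $N_u\le\beta/4$, then
\begin{equation}\label{eq:pay}
\Delta_n(w,z)\ge\frac{|Z_u|+Z_uz}{3nk^2}\qquad\text{for all }(w,z)\in K .
\end{equation}
Indeed, bound the positive part from below by its argument when $U_i=u$, and by $0$ otherwise. This gives
\[
3nG_n(w,z)\ge-\ip{S-N_uu}w+N_u(2k^{-2}-1)+Z_uz\,k^{-2}.
\]
The right side is smallest at the unit vector $w_0$ in the direction of $S-N_uu$. The angle between $w_0$ and $u$ is at most $1/k$, so $\ip u{w_0}\ge1-1/(2k^2)$. For another vertex $u'$ the angle is at least $5/k$, so $\ip{u'}{w_0}\le1-5/k^2$. The last inequality for $3nG_n$ is therefore an equality at $w_0$, for every $z$. This proves \eqref{eq:pay}.

\paragraph{The data.} Let the $\xi_i$ and $U_i$ be uniform, and let the $\chi_i$ be Bernoulli variables with parameter $\beta/(100n)$, all independent. Set $\zeta_i=\chi_i\varsigma_i$, where the signs $\varsigma_i$ are independent of these variables. In case (i), they are independent and fair. In case (ii), $\varsigma_i=\vartheta_{U_i}$ for independent fair signs $(\vartheta_u)_{u\in\mathcal U}$.

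Let $\mathcal C=\bigcup_u\mathcal C_u$ and $\Q=\PP(\,\cdot\mid S\in\mathcal C)$. Under $\Q$, let $V$ be the vertex with $S\in\mathcal C_V$. Since $\beta/k$ is large, each $\mathcal C_u$ contains between $c\beta^2/k$ and $C\beta^2/k$ possible values of $S$. They have norm at most $2\beta\le2\sqrt n$. By the local limit theorem for the simple random walk,
\begin{equation}\label{eq:pc}
\PP(S\in\mathcal C)\ge c\beta^2/n .
\end{equation}

\paragraph{Information about the selected vertex.} Let $\mathcal A$ collect the early variables $(\xi_i,U_i,\chi_i)$. Let $\mathcal B$ collect the late ones, together with the late signs in case (i). Let $Y_u$ be the list of early signs with $U_i=u$ in case (i), and let $Y_u=\vartheta_u$ in case (ii). Let $\Pi$ be the memory after the early observations.

Given $\mathcal A$, the $Y_u$ are independent, $\Pi$ is a function of them, and they are independent of $\mathcal B$. Let $\iota_u$ be the mutual information of $Y_u$ and $\Pi$ under this conditional law; it is a function of $\mathcal A$. By independence, $\sum_u\iota_u$ is at most the entropy of $\Pi$, and so at most $s$.

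Write $S=S'+S''$ for the early and late sums, and put
\[
\varphi(a)=\max_{\|y\|_\infty\le2\beta}\PP(S''=y-a).
\]
Each coordinate of $S''$ is unimodal on its parity class, with atoms at most $C/\beta$. Hence $\sum_{a\in\mathbb Z^2}\varphi(a)\le C$. The atoms of $S'$ are at most $C/n$, so
\[
\E\max_u\PP(S\in\mathcal C_u\mid\mathcal A)\le\frac{C\beta^2}k\,\E\varphi(S')\le\frac{C\beta^2}{kn}.
\]
With \eqref{eq:pc}, this gives
\begin{equation}\label{eq:info}
\E_{\Q}\,\iota_V=\frac{\E\sum_u\iota_u\,\PP(S\in\mathcal C_u\mid\mathcal A)}{\PP(S\in\mathcal C)}\le\frac{Cs}k .
\end{equation}

\paragraph{Conclusion.} Let $\mathcal G$ be the event that the following three conditions hold:
\begin{itemize}
\item $\sum_i\chi_i\le\beta/4$;
\item at least $q$ early observations have $\chi_i=1$ and $U_i=V$;
\item in case (i), the late part of $Z_V$ has absolute value at most $10\sqrt q$; in case (ii), all late $\chi_i$ vanish.
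\end{itemize}
This event is determined by $(\mathcal A,\mathcal B)$. Under $\Q$, the variables $(U_i,\chi_i,\varsigma_i)$ keep their law and are independent of $V$. The first condition fails with probability at most $0.04$ by Markov's inequality. The second concerns a binomial variable of mean at least $2q$, and fails with probability at most $0.01$. The third fails with probability at most $0.02$: the variance is at most $2q$ in case (i), and $n'\beta\le n$ in case (ii). Thus $\Q(\mathcal G)\ge0.9$.

Fix $(\mathcal A,\mathcal B)$ in $\mathcal G$. Then $Z_V$ is a function of $Y_V$, and the last coordinate $\hat z$ of the output is a function of $\Pi$. Let $z_0=\sqrt q$ in case (i) and $z_0=q$ in case (ii). Each of the events $\{Z_V\ge z_0\}$ and $\{Z_V\le-z_0\}$ has conditional probability at least an absolute constant $c_2>0$. This follows from the central limit theorem in case (i), and from $Z_V=N_V\vartheta_V$ in case (ii).

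If $Y_V$ and $\Pi$ were independent, the event $\mathcal F=\{|Z_V|\ge z_0,\ Z_V\hat z\ge0\}$ would have conditional probability at least $c_2$. By Pinsker's inequality, its actual conditional probability is at least $c_2-\sqrt{\iota_V/2}$. By \eqref{eq:info} and Jensen's inequality,
\[
\Q(\mathcal G\cap\mathcal F)\ge0.9\,c_2-\sqrt{Cs/k}\ge c_2/2
\]
if $C_1$ is large enough. On this event, \eqref{eq:pay} gives $\Delta_n(\hat m)\ge z_0/(3nk^2)$. This is at least $cs^{-3}n^{-3/4}$ in case (i) and $cs^{-3}n^{-2/3}$ in case (ii).

In case (i), the data are independent under $\PP$, and \eqref{eq:pc} gives $\PP(S\in\mathcal C)\ge c$. In case (ii), the data are exchangeable under $\Q$. Their law is thus a mixture of data sets in random order, and one of these data sets has the required property. \qed

\subsection{Proof of Corollary \ref{cor:clt}}
Assumption 3 gives local quadratic growth. For large $n$, \eqref{eq:quad} applies with $M=n^{1/4}/L^2$, which proves the bound on $\E\,\Delta_n(\hat m_n)$. In particular, $\Delta_n(\hat m_n)=o_{\PP}(1/n)$. Consistency follows from \eqref{eq:unif} and the uniqueness of $m$.

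By \cite[Theorem 5.23]{vdV}, for a Lipschitz loss satisfying Assumption 3, every consistent estimator that minimizes $G_n$ up to $o_{\PP}(1/n)$ has the expansion
\[
\sqrt n(\hat m_n-m)=-\frac1{\sqrt n}\sum_{i=1}^nH^{-1}\nabla g(X_i,m)+o_{\PP}(1).
\]
The weighted losses satisfy the same assumptions with the norm $2\|\cdot\|$, and have the same function $G$. Therefore
\[
\sqrt n(\hat m_n^{(b)}-\hat m_n)=-\frac1{\sqrt n}\sum_{i=1}^n(W_i^{(b)}-1)H^{-1}\nabla g(X_i,m)+o_{\PP}(1).
\]
These $Q+1$ sums are centered and uncorrelated, and each has covariance $H^{-1}\Sigma H^{-1}$. They converge jointly to independent Gaussian vectors. The continuous mapping theorem gives Student's distribution. \qed

\end{document}
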